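# Pulse-Coupled Oscillators with Overlapping Neighborhoods Can Synchronize Against a Byzantine Majority of Broadcast Attackers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Published guarantees for synchronizing pulse-coupled oscillators under attack assume that the attackers are a minority. We remove this assumption in the standard model with identical frequencies, no delays, and anonymous content-free pulses that are broadcast and can be timed and counted exactly. We give a deterministic mechanism that tolerates $M$ Byzantine attackers, limited only by the channel bit rate, whenever every two oscillators hear more than $M$ oscillators in common. From arbitrary states and turn-on times, the legitimate phases become identical in finite time and their period tends to the natural period. The mechanism uses an unbounded counter and auxiliary pulses at nearly the channel rate. It follows that, for $M\le N-2$, synchronization in this sense can be guaranteed on all networks of $N$ oscillators with degree at least $d$ if and only if $M\le 2d-N+1$. The previous guarantee, which kept the period exact, required $M<d-\lfloor 2N/3\rfloor$ and a simultaneous start. We prove that no deterministic mechanism can guarantee an exact period from arbitrary states when $M\ge N/2$. For channels with no minimum pulse separation, a second mechanism with bounded variables tolerates equally many attackers at the cost of rare common phase resets.

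**Index Terms:** Pulse-coupled oscillators, global synchronization, Byzantine majority, self-stabilization.

## I. Introduction

Pulse-coupled oscillators (PCOs) were introduced as models of heart cells and fireflies [2]. They now also serve as a way to synchronize wireless nodes. A pulse has neither content nor a sender address, which keeps communication simple but makes attacks hard to filter out. A compromised node can fire many times per period, and a receiver cannot tell these pulses from those of many honest nodes.

Several attack-resilient mechanisms are known. Those in [3], [4] handle stealthy attackers, which fire rarely. Yan and Ishii [5] treat unequal frequencies on robust graphs, with stealthy attackers and initial phases within half a cycle. Yu et al. [6] allow delays and inconsistent reception on all-to-all networks, and tolerate $O(\sqrt N)$ faults by a randomized scheme.

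The closest work is that of Wang and Wang [1], whose attackers may fire as fast as the channel permits. They synchronize networks of degree $d$ from arbitrary phases when $M<d-\lfloor 2N/3\rfloor$. They assume that all legitimate oscillators start at the same instant, and they leave different turn-on times as an open problem. The assumption is strong, because timers started together already form a common clock.

This paper removes the common start and determines how many attackers a given degree allows. The answer, $2d-N+1$, is the largest number that cannot disconnect the legitimate oscillators. It exceeds $N/2$ when $d\ge 3N/4$. Table 1 compares the guarantees.

**Table 1. Guarantees for synchronization by anonymous pulses.**

| Approach | Attackers tolerated | Initial condition | Outcome |
|---|---|---|---|
| [5] | $f$ stealthy ones per neighborhood, $(2f+1)$-robust graph | within half a cycle | asymptotic |
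| [6] | $O(\sqrt N)$, all-to-all | arbitrary | approximate, randomized |
| [1] | $M<d-\lfloor 2N/3\rfloor$ | any phases, common start | identical phases, period $T$ |
| Theorem 1 | $M\le 2d-N+1$ | any states and start times | identical phases, period $\to T$ |

Our contributions, all for broadcast attackers, identical frequencies and zero delay, are the following.

1. Mechanism 1 tolerates $M$ attackers of the type in [1] if every two oscillators hear more than $M$ oscillators in common (Theorem 1). An oscillator needs to know only $M$ and its own indegree.
2. The resulting degree condition is optimal (Theorem 2 and Corollary 1).
3. If the channel imposes no minimum pulse separation on anyone, the much simpler Mechanism 2 has the same resilience. It uses bounded variables, allows rare common phase resets, and converges in a time independent of $N$ (Theorem 3).

Our notion of synchronization is weaker than that of [1] in two ways. First, the common phase may keep making corrections, which in Theorem 1 become ever smaller and rarer. Theorem 2 shows that corrections are unavoidable against a majority. Second, pulses need not be emitted at phase $2\pi$. The firing schedule is also separated from the synchronized phase in [6].

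For message-passing systems, the classical limit without signatures is one third of the nodes [7], [8], and it is attained by self-stabilizing algorithms [9]. With signatures, any faults that leave the correct nodes connected can be tolerated, but admitting a new node requires an honest majority in that model [10]. The conference version of [8] replaces signatures by a bound on the message rate. It asks for bounded skew and for clocks within a linear envelope of real time. Here the pulses are anonymous, the initial states are arbitrary, and the phases must coincide.

We borrow several ideas. Saturated coupling is known to limit the influence of uncooperative agents in real-valued consensus [11]. Pulse patterns with small overlaps come from optical orthogonal codes [12], and limiting false identities by a scarce resource is discussed in [13]. Separate thresholds for relaying and accepting go back to [14] and appear in [1]. Decaying firing thresholds are used in [15].

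Sections II and III give the model. Section IV presents Mechanism 1, and Section V proves its correctness and optimal resilience. Section VI treats unknown $M$, and Section VII treats channels without a bit rate constraint.

## II. Preliminaries

There are $N$ oscillators on a fixed directed graph. Oscillator $i$ has a phase $\phi_i\in\mathbb R/2\pi\mathbb Z$ with natural speed $2\pi/T$. Its indegree is $d_i^-$, and the network degree $d$ is the smallest indegree or outdegree.

Let $\mathcal N_i$ consist of $i$ and its in-neighbors. We say that $i$ *hears* these oscillators. Define the *overlaps*
$$\sigma_i=\min_j|\mathcal N_i\cap\mathcal N_j|,\qquad \sigma=\min_i\sigma_i .$$
Inclusion–exclusion gives
$$\sigma_i\ge d_i^-+d+2-N\ge 2d-N+2. \tag{1}$$

As in [1], pulses arrive without delay and simultaneous pulses can be counted. Oscillator $i$ observes only $r_i(t)$, the number of pulses emitted by $\mathcal N_i$ at instant $t$. Pulses within an instant are processed in sequence, so one can trigger another. Each oscillator fires at most once per instant.

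A *mechanism* is a deterministic rule by which an oscillator fires and updates its state, without access to absolute time. Legitimate oscillators are turned on at arbitrary times and in arbitrary states. We let $t=0$ be the last turn-on time.

*Definition 1 (Synchronization):* The legitimate oscillators synchronize if, after a finite time, their phases are identical and advance at speed $2\pi/T$, apart from common jumps whose sizes tend to zero and whose spacings tend to infinity.

The collective period then tends to $T$, and it equals $T$ in all but a vanishing fraction of the cycles.

## III. Attacker Model

We use the attacker model of [1]. A set $\mathcal F$ of at most $M$ oscillators is compromised, and the others form the legitimate set $\mathcal L$. Attackers may collude and may know all states. They may also insert their pulses anywhere in the sequence within an instant. They are subject to two constraints:

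- Every pulse reaches all out-neighbors of its sender.
- Consecutive pulses of one sender are more than $\epsilon$ apart.

Legitimate oscillators obey the same constraints. Until Section VII we choose the time unit so that $\epsilon=1$.

## IV. A Pulse-Based Mechanism Resilient to a Byzantine Majority

Each oscillator keeps a real-valued clock $x_i$ and moves it toward the clock values it hears, with a saturated response. Consider the two extreme legitimate clocks. An attacker heard by both cannot pull them apart, because the response is monotone. An attacker heard by only one has at most unit influence, and each legitimate oscillator heard by both supplies a unit of attraction.

To implement this with anonymous pulses, we encode clock values in pulse patterns that occupy almost the whole channel. An attacker then has essentially no more influence than a legitimate oscillator. Occasional avalanches of pulses turn approximate agreement of the clocks into exact agreement of the phases.

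For $s\in\mathbb R$ and $x\ge64$, the *chirp* $c=(s,x)$ has the points
$$s+l+l^2/x,\qquad l=0,1,\dots,\lfloor x^{0.4}\rfloor .$$
It represents the claim that a clock read $x$ at time $s$. Its *weight* $w_i(c)$ at oscillator $i$ is the sum of $r_i$ over its points, after the $\lceil x^{0.3}\rceil$ largest terms are deleted.

Write $\operatorname{sat}(z)=\max\{-1,\min\{1,z\}\}$ and $z_+=\max\{z,0\}$. Oscillator $i$ is given an integer $m_i$ with $M\le m_i<\sigma_i$, and it sets
$$h_i=d_i^--m_i+\tfrac12\ \ge\ \tfrac12 .$$

---

**Mechanism 1**

1. The clock $x_i$ advances at speed $1$ and the phase $\phi_i$ at speed $2\pi/T$.

2. Oscillator $i$ works in consecutive *blocks*. In a block that starts at time $s$ with clock value $x$, it fires at the points of the chirp $(s,x)$, except during the pauses of step 4. The block ends two time units after the last point.

3. Suppose a block that started at $\tau'$ ends at $\tau$ with clock value $y$. Before starting the next block, the oscillator adds to its clock the *correction*
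$$\operatorname{sat}\Big(y^{-0.7}\sum_c w_i(c)\,\operatorname{sat}(y^{0.1}z_c)\,\big(1-2|z_c|/y\big)_+\Big). \tag{2}$$
The sum is over chirps $c=(s,x)$ whose last point lies in $[\tau',\tau)$, and $z_c=x+(\tau-s)-y$.

4. Suppose that at a time $a$ outside a pause, the clock reaches or jumps past a square $n^2$ from below. The oscillator then *pauses* during $[a,a+5]$. With $b_i=a+2$ and $\rho=n^{-1/20}/4$, it monitors on $[b_i,b_i+3\rho]$ the potential
$$U_i(t)=\frac{t-b_i-2\rho}{\rho^2}+\sum_{b_i\le t'\le t}r_i(t')\min\Big\{1,\frac{t'-b_i}{\rho}\Big\}.$$
It fires once, as soon as $U_i\ge0$. At the first instant with $U_i\ge h_i$, it sets $\phi_i=2\pi n^2/T \bmod 2\pi$.

---

An oscillator may be turned on with any phase, anywhere inside a block or a pause, and with any finite record of past pulses, true or false. A complete block lasts at least $7$ time units and a correction has size at most $1$, so clocks stay at or above $64$. The pulses of a legitimate oscillator are more than one time unit apart, as required.

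## V. Synchronization in the Presence of Attacks

We begin with two elementary lemmas.

**Lemma 1.** *Two distinct chirps have at most two points in common.*

*Proof.* Suppose $s+l+l^2/x=s'+l'+l'^2/x'$. Both quadratic terms lie in $[0,1/2)$, so $e=l-l'$ satisfies $|e-(s'-s)|<1/2$. Hence $e$ is the same integer for all common points. The index $l$ is then a root of
$$s-s'+e+l^2/x-(l-e)^2/x'.$$
This polynomial has degree at most two. It vanishes identically only if $x=x'$, $e=0$ and $s=s'$. ∎

A chirp of positive weight contains at least three recorded pulse instants, and these determine it. So (2) has only finitely many nonzero terms.

**Lemma 2.** *Assume $M\le m_i<\sigma_i$. Give each oscillator $l$ a number $\beta_l\in[0,1]$, and put $B_j=\sum_{l\in\mathcal N_j}\beta_l$ and $B_{\mathcal F}=\sum_{l\in\mathcal F}\beta_l$.*

*(a) For every $j$, we have $B_i\le B_j+h_i-\frac12$.*

*(b) If $\beta_l=1$ for all $l\in\mathcal L$, then $B_i\ge B_{\mathcal F}+h_i+\frac12$.*

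*Proof.* Part (a) follows from $|\mathcal N_i\setminus\mathcal N_j|\le d_i^-+1-\sigma_i\le d_i^--m_i$. For (b),
$$B_i\ge d_i^-+1-\sum_{l\in\mathcal F}(1-\beta_l)\ge d_i^-+1-m_i+B_{\mathcal F}. \qquad ∎$$

Let $A$ be the largest legitimate clock value at time $0$. In this section, $O(\cdot)$ hides factors bounded by a polynomial in $N$ and $A$, and "large" means exceeding such a polynomial. These polynomials do not depend on the attack. The *offset* of oscillator $i$ is $o_i(t)=x_i(t)-t$, taken to be right-continuous.

**Lemma 3.** *If $M<\sigma$, then for all large $t$ and all $i,j\in\mathcal L$:*

*(a) $o_i$ varies by $O(t^{-1/5})$ on $[t,t+\sqrt t]$;*

*(b) $|x_i(t)-x_j(t)|\le3t^{-1/10}$.*

*Proof.* The proof has four parts.

*Part I (few chirps have positive weight).* There is at most one correction per $7$ time units, so $x_i(t)\ge t/2$. A block starting at time $t$ therefore lasts at least $(t/2)^{0.4}$. Thus $O(t^{0.6})$ blocks end in $[0,t]$, and
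$$o_i(t)=O(t^{0.6}). \tag{3}$$

Fix a large integer $n$, and put $q=n^{1/5}$ and $J=[n^2-n,\,n^2+3n]$. By (3), legitimate clocks on $J$ equal $n^2(1+O(q^{-4}))$. The blocks meeting $J$ have lengths between $q^4/2$ and $2q^4$.

Let $\mathcal H$ be the set of chirps $(s,x)$ satisfying three conditions:

- $n^2/3\le x\le2n^2$;
- the last point lies in $[n^2-2n,\,n^2+3n]$;
- more than $\lceil x^{0.3}\rceil$ of the points are instants at which some oscillator fires.

A nonzero term of (2) at a time $\tau\in J$ has $|z_c|<y/2$. This gives $x<3y/2$, then $\tau-s=O(q^4)$, and then $x>y/2-O(q^4)$. So only chirps in $\mathcal H$ contribute to corrections in $J$.

Chirps in $\mathcal H$ have length $O(q^4)$ and lie in $[n^2-3n,\,n^2+3n]$. This interval contains at most $7Nq^5$ firing instants, and each chirp in $\mathcal H$ contains at least $q^3/2$ of them. By Lemma 1, any $k\le q^3/4$ of these chirps together contain at least
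$$kq^3/2-k^2\ge kq^3/4$$
firing instants. This forces $k\le28Nq^2$. Since $28Nq^2+1\le q^3/4$ for large $n$, we obtain $|\mathcal H|\le28Nq^2$.

Let $p_l(c)$ be the number of pulses of oscillator $l$ at points of $c$. If all chirps of a family $\mathcal G\subseteq\mathcal H$ lie in one interval of length $\ell$, then Lemma 1 and the bit rate constraint give
$$\sum_{c\in\mathcal G}p_l(c)\le \ell+1+|\mathcal H|^2=\ell+O(q^4). \tag{4}$$

In particular, $\sum_{c\in\mathcal H}w_i(c)=O(q^5)$. Each chirp enters at most one correction of oscillator $i$, with a coefficient of size $O(q^{-7})$. Hence the outer saturation in (2) is inactive on $J$, and every legitimate offset varies on $J$ by at most some $\mu=O(q^{-2})$. Applying this to consecutive values of $n$ proves (a).

*Part II (the total correction between two squares).* Put $u_i=o_i(n^2)$, $u_i'=o_i((n+1)^2)$ and $W=2n+1$. For $c=(s,x)\in\mathcal H$, define
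$$o(c)=x-s,\qquad \chi(c)=\big(1-2|o(c)|/n^2\big)_+,$$
$$\psi_i(c)=\chi(c)\operatorname{sat}\big(q(o(c)-u_i)\big).$$

In a correction at a time in $J$, we have $z_c=o(c)-u_i+O(q^{-2})$, $u_i=O(q^6)$ and $y=q^{10}(1+O(q^{-4}))$. The coefficient of $w_i(c)$ in (2) is therefore $q^{-7}\big(\psi_i(c)+O(1/q)\big)$.

Let $\mathcal C$ consist of the chirps of $\mathcal H$ whose last point lies in $[n^2,(n+1)^2]$. The chirps of $\mathcal H$ that oscillator $i$ processes during $(n^2,(n+1)^2]$ differ from $\mathcal C$ only by chirps lying in two intervals of length $O(q^4)$. By (4), these have total weight $O(q^4)$. Consequently
$$q^7(u_i'-u_i)=\sum_{c\in\mathcal C}w_i(c)\psi_i(c)+O(q^4). \tag{5}$$

*Part III (the extreme clocks approach each other).* Let $D_n=\max_{\mathcal L}u_l-\min_{\mathcal L}u_l$, and suppose $D_n\ge1/q$. Choose $i\in\mathcal L$ maximizing $u_i'$ and $j\in\mathcal L$ minimizing $u_j'$. Then $u_i$ is within $2\mu$ of the largest offset at time $n^2$, and $u_j$ is within $2\mu$ of the smallest. Thus $u_i-u_j\ge1/q-4\mu>0$, and
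$$\psi_i(c)\le\psi_j(c)\quad\text{for every }c\in\mathcal C. \tag{6}$$

Call a chirp *genuine* if some legitimate oscillator uses it for a block. A genuine $c\in\mathcal C$ has $o(c)\in[u_j-3\mu,\,u_i+3\mu]$ and $\chi(c)=1-O(q^{-4})$. For $o\in[u_j,u_i]$,
$$\operatorname{sat}(q(o-u_j))+\operatorname{sat}(q(u_i-o))\ge\min\{1,q(u_i-u_j)\}.$$
Since $q\mu=O(1/q)$, genuine chirps in $\mathcal C$ satisfy
$$\psi_i\le O(1/q),\qquad \psi_j\ge-O(1/q),\qquad \psi_j-\psi_i\ge1-O(1/q). \tag{7}$$

Let $S=\mathcal N_i\cap\mathcal N_j$, and let $w_S(c)$ be the weight computed from the pulses of $S$ alone. Put $e_i=w_i-w_S$ and $e_j=w_j-w_S$. Adding one pulse raises a weight by $0$ or $1$, so
$$0\le e_i(c)\le\sum_{l\in\mathcal N_i\setminus S}p_l(c), \tag{8}$$
and likewise for $j$. We split the difference of the sums in (5) as
$$\sum_{\mathcal C}(w_i\psi_i-w_j\psi_j)=-\sum_{\mathcal C}w_S(\psi_j-\psi_i)+\sum_{\mathcal C}(e_i\psi_i-e_j\psi_j). \tag{9}$$

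Consider the first sum on the right. Each legitimate oscillator has $O(q)$ blocks contained in $[n^2,(n+1)^2]$. Their chirps have at least $W-O(q^4)$ points in total, and only $O(1)$ of these fall in pauses. These chirps therefore belong to $\mathcal C$. Deleting the largest terms costs $O(q^3)$ per chirp. So the genuine chirps of $\mathcal C$ have total $w_S$-weight at least $|S\cap\mathcal L|W-O(q^4)$. Using (7) for them and (6) for all others,
$$\sum_{\mathcal C}w_S(\psi_j-\psi_i)\ge|S\cap\mathcal L|\,W-O(q^4). \tag{10}$$

In the second sum, genuine chirps contribute at most $O(q^4)$ by (7). For the other chirps we use $|\psi_i|,|\psi_j|\le1$ and (8), and count by sender.

- A legitimate sender $l$ has $O(q)$ blocks and $O(1)$ pauses meeting $J$. By Lemma 1, $p_l(c)=O(q)$ for each nongenuine $c\in\mathcal C$. Its total contribution is $O(q)|\mathcal H|=O(q^3)$.
- An attacker contributes at most $W+O(q^4)$, by (4).

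The sets $S$, $\mathcal N_i\setminus S$ and $\mathcal N_j\setminus S$ are disjoint, so the last two together contain at most $M-|S\cap\mathcal F|$ attackers. Hence
$$\sum_{\mathcal C}(e_i\psi_i-e_j\psi_j)\le(M-|S\cap\mathcal F|)\,W+O(q^4). \tag{11}$$

By (10) and (11), expression (9) is at most $-(|S|-M)W+O(q^4)$. Since $|S|>M$ and $W>2q^5$, it is at most $-q^5$ for large $n$. With (5), this proves
$$D_n\ge n^{-1/5}\ \Longrightarrow\ D_{n+1}\le D_n-n^{-2/5}. \tag{12}$$

*Part IV (iteration).* Let $n_0$ be a polynomial threshold beyond which the above estimates hold. By (3), $D_{n_0}$ is polynomially bounded. The partial sums of $n^{-2/5}$ grow like $n^{3/5}$, so (12) gives a polynomially bounded $n_1\ge n_0$ with $D_{n_1}<n_1^{-1/5}$.

We show by induction that $D_n\le2n^{-1/5}$ for all $n\ge n_1$.

- If $D_n\ge n^{-1/5}$, then $D_{n+1}\le2n^{-1/5}-n^{-2/5}\le2(n+1)^{-1/5}$.
- Otherwise $D_{n+1}\le n^{-1/5}+2\mu\le2(n+1)^{-1/5}$.

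Between $n^2$ and $(n+1)^2$ the clocks differ by at most $D_n+2\mu$, which proves (b). ∎

We can now prove the main result.

**Theorem 1.** *In the model of Sections II and III, suppose $M\le m_i<\sigma_i$ for every legitimate oscillator $i$. Then under Mechanism 1 the legitimate oscillators synchronize in the sense of Definition 1, for all turn-on times, initial states and attacks. Their phases are identical after a time polynomial in $N$ and $A$.*

*Proof.* Consider the pauses triggered by a large square $n^2$. By (3), they occur at times of order $n^2$.

*Part I (the potentials are nearly aligned).* When the first legitimate clock reaches $n^2$, Lemma 3(b) shows that all others are within $O(n^{-1/5})$ of it. By Lemma 3(a), they reach $n^2$ within a further time $O(n^{-1/5})$. So all $b_i$ lie in $[b,b+\delta]$, where $b=\min_{\mathcal L}b_i$ and $\delta=O(n^{-1/5})$. For large $n$,
$$\delta<\rho,\qquad 1/\rho>N,\qquad N\delta/\rho+\delta/\rho^2<\tfrac14 .$$

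The interval $[b,\,b+3\rho+\delta]$ is shorter than $1$, so each oscillator fires at most once in it. It also lies inside the pause of every legitimate oscillator.

If oscillator $l$ has fired at a time $t_l\in[b,t]$, let $\beta_l(t)=\min\{1,(t_l-b)/\rho\}$. Otherwise let $\beta_l(t)=0$. Define $B_i(t)$ and $B_{\mathcal F}(t)$ as in Lemma 2, and put $g(t)=(t-b-2\rho)/\rho^2$. On $I=[b+\rho,\,b+3\rho]$ all legitimate potentials are defined, and
$$|U_i-B_i-g|<\tfrac14 . \tag{13}$$
This also holds at intermediate stages of an instant, counting the pulses emitted so far.

Up to time $b+\rho$ we have $U_i\le N-1/\rho<0$. At time $b+3\rho$, (13) gives $U_i>0$. So every legitimate oscillator fires in $I$, after which its $\beta$ equals $1$. No phase is set before $I$.

*Part II (all phases are set at one instant).* Let $\tau_n\in I$ be the instant of the last legitimate firing. At any earlier $t\in I$, some legitimate $j$ has not fired, so $U_j(t)<0$. By (13) and Lemma 2(a), every legitimate $i$ has
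$$U_i(t)<B_j(t)+g(t)+h_i-\tfrac14<U_j(t)+h_i<h_i .$$
Thus nobody sets its phase before $\tau_n$.

The first legitimate oscillator to fire has counted only attack pulses. By (13), $B_{\mathcal F}+g>-\frac14$ at that moment. This quantity never decreases. At the end of the instant $\tau_n$ all legitimate oscillators have fired, so (13) and Lemma 2(b) give
$$U_i>B_{\mathcal F}+g+h_i+\tfrac14>h_i .$$
Every legitimate oscillator therefore sets its phase at $\tau_n$, and all use the same value.

*Part III (the jumps vanish).* The above holds for every large $n$, so the phases remain identical and jump only at the instants $\tau_n$. We have $x_i(\tau_n)=n^2+2+O(n^{-1/20})$. By Lemma 3(a),
$$\tau_{n+1}-\tau_n=2n+1+O(n^{-1/20}).$$
The spacings thus tend to infinity. The jump at $\tau_{n+1}$ equals $\frac{2\pi}{T}\big(2n+1-(\tau_{n+1}-\tau_n)\big)$, which tends to zero. ∎

**Remark 1.** The condition $\sigma>M$ does not require a dense network. It holds if there are $M+1$ hubs that everyone hears, so indegree $M+1$ can suffice. Any $M$ of the hubs may be compromised.

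We next show that the degree bound obtained from (1) cannot be improved, and that the jumps cannot be removed.

**Theorem 2.** *Consider the model of Sections II and III, with $N\ge2$.*

*(i) If $2d-N+2\le M\le N-2$, there is a network of degree at least $d$ on which no mechanism guarantees synchronization against $M$ attackers.*

*(ii) If $M\ge N/2$, then on no network can a mechanism guarantee, from arbitrary states and against every set of at most $M$ attackers, both synchronization and the convergence of $\phi_i(t)-2\pi t/T$. In particular, it cannot guarantee that the period eventually equals $T$.*

*Proof.* (i) We have $2\le N-M\le2(N-1-d)$. Split $N-M$ legitimate oscillators into nonempty groups $X$ and $Y$, each of size at most $N-1-d$. Delete from the complete graph all edges between $X$ and $Y$. The degree is at least $d$.

Let the attackers stay silent, so that the groups evolve independently. Suppose they synchronize with common phase $\phi(t)$. Turning $Y$ on $T/2$ later leaves $X$ with phase $\phi(t)$ and gives $Y$ the phase $\phi(t-T/2)$. These differ by $\pi$ whenever $[t-T/2,t]$ contains no jump, so synchronization fails.

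(ii) Suppose such a mechanism exists. Split all oscillators into nonempty groups $X$ and $Y$, each of size at most $M$, and fix $i\in X$.

Regard $Y$ as the attackers. Call a joint state of $X$ *locked* if, under every attack that is silent for the first two time units, $\phi_i$ stays forever within $\pi/4$ of its free-running continuation from that state.

A locked state exists. Otherwise the attackers could concatenate infinitely many stages, each starting with two silent time units and each changing $\phi_i(t)-2\pi t/T$ by more than $\pi/4$ at some moment. This attack obeys the bit rate constraint and prevents convergence. In the same way, $Y$ has a locked state with respect to some $j\in Y$.

Run each group from its locked state while the other is silent. Run $X$ for two time units, and run $Y$ for a time in $[2,2+T]$ chosen so that the two free-running phases end up $\pi$ apart. Use the resulting states as the initial state of a network without attackers.

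The pulses of each group now form an admissible attack on the other. Hence $\phi_i$ and $\phi_j$ remain at least $\pi/2$ apart, a contradiction. ∎

**Corollary 1.** *Let $M\le N-2$. In the model of Sections II and III, synchronization in the sense of Definition 1 can be guaranteed against $M$ attackers on all networks of $N$ oscillators with degree at least $d$ if and only if*
$$M\le2d-N+1 .$$

*Proof.* Sufficiency follows from (1) and Theorem 1 with $m_i=M$. Necessity is Theorem 2(i). ∎

**Remark 2.** The example network of [1] has $N=24$ and $d=20$. The guarantee in [1] covers 3 attackers, and Corollary 1 covers 17.

**Remark 3.** Mechanism 1 establishes what is possible and is not economical. Its pulse rate approaches the channel limit, and its memory and required timing precision grow without bound. The polynomial in Theorem 1 has high degree.

## VI. Extension to the Case where $M$ is Unknown

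The integers $m_i$ are used only to set the phase in step 4. If oscillators know neither $M$ nor $N$, two guarantees remain.

**Corollary 2.** *Consider the model of Sections II and III.*

*(a) Suppose $M<\sigma$. Omit step 4 of Mechanism 1 and let $\phi_i=2\pi x_i/T \bmod 2\pi$. Then the legitimate phases differ by at most $6\pi t^{-1/10}/T$ for large $t$, and their periods tend to $T$. No knowledge of the network is needed.*

*(b) Suppose $d>\lfloor3N/4\rfloor$ and $M\le2d/3$. Then Mechanism 1 with $m_i=\lfloor2d_i^-/3\rfloor$ achieves synchronization in the sense of Definition 1. Each oscillator needs only its indegree.*

*Proof.* (a) Step 4 enters the proof of Lemma 3 only through error terms. The lemma therefore still holds, and it gives both claims.

(b) Clearly $M\le m_i$. Since $N<4d/3$, inequality (1) gives $\sigma_i>d_i^--d/3\ge2d_i^-/3\ge m_i$. Theorem 1 applies. ∎

Under the degree condition of (b), the guarantee in [1] for unknown $N$ is $M<\lfloor d/6\rfloor$.

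## VII. Extension to Channels Without a Bit Rate Constraint

We now drop the minimum pulse separation for all oscillators. Each still fires at most once per instant, and an attacker may emit any finite number of pulses in a bounded interval. Chirps no longer limit the attackers. However, a legitimate oscillator can now join every avalanche, and one adaptive threshold per oscillator suffices.

Fix a common integer $m$ with $M\le m<\sigma$, and define $h_i$ using $m_i=m$. Choose any $G\ge T$, and put $\lambda=1/((4m+8)G)$.

---

**Mechanism 2**

1. The phase $\phi_i$ advances at speed $2\pi/T$. A threshold $\theta_i\in[-\frac14,m+1]$ decays according to $\dot\theta_i=-\lambda(\theta_i+\frac14)$.

2. At an instant when oscillator $i$ receives a pulse or its phase reaches $2\pi$, it fires as soon as the number of pulses received at that instant is at least $\theta_i$.

3. If $r_i(t)\ge\theta_i+h_i$ at the end of instant $t$, the oscillator *accepts* and raises $\theta_i$ by $\frac12$. If it accepts at $t$ and did not accept during $(t-G,t)$, it also resets $\phi_i$ to $0$.

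---

Since $r_i\le d_i^-+1$, acceptance requires $\theta_i\le m+\frac12$. The threshold therefore stays in its range. The state consists of $\phi_i$, $\theta_i$ and a timer capped at $G$.

**Theorem 3.** *Suppose the channel has no minimum pulse separation and $M\le m<\sigma$. Under Mechanism 2, for all initial states and attacks, the legitimate phases are identical from time*
$$16(m+2)\,G\ln(4m+8)$$
*onward. They then advance at the natural speed, apart from common resets that are at least $G$ apart.*

*Proof.* Put $\Lambda=\lambda^{-1}\ln(4m+8)$, so that the stated time is $4\Lambda$.

*Part I (the thresholds approach each other).* Consider one instant. Let $\theta_{\min}$ and $\theta_{\max}$ be the extreme legitimate thresholds before it. Let $\beta_l=1$ if $l$ fires at this instant and $\beta_l=0$ otherwise. We use two facts.

- *If some legitimate $i$ with $\theta_i\ge\theta_{\max}-\frac12$ accepts, then all legitimate oscillators fire.* By Lemma 2(a), every legitimate $j$ has $r_j\ge\theta_i+\frac12$. This number is positive and at least $\theta_j$.
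- *If all legitimate oscillators fire, then every legitimate $j$ with $\theta_j\le\theta_{\min}+\frac12$ accepts.* The first legitimate oscillator to fire has received only attack pulses, so $B_{\mathcal F}\ge\theta_{\min}$. Lemma 2(b) gives $r_j\ge\theta_{\min}+\frac12+h_j$.

So if an oscillator within $\frac12$ of the maximum accepts, the minimum rises by $\frac12$ and the maximum by at most $\frac12$. Otherwise the maximum does not rise. In both cases the spread $\theta_{\max}-\theta_{\min}$ does not increase.

Between such instants the spread decays exponentially at rate $\lambda$. From time $\Lambda$ on, it is at most $(m+2)e^{-\lambda\Lambda}=\frac14$. By the two facts, every later acceptance is common to all legitimate oscillators.

*Part II (acceptances recur).* Any two legitimate oscillators hear a common legitimate oscillator, because $\sigma>M$. By induction, some legitimate oscillator $v$ reaches all others along paths within $\mathcal L$.

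Suppose that, after time $\Lambda$, nobody accepts for a duration $\Lambda$. All thresholds are then nonpositive. Unless an acceptance happens first, the phase of $v$ reaches $2\pi$ within a further time $T$. Then $v$ fires, all legitimate oscillators fire in turn, and all accept.

Hence the common acceptance times $t_1<t_2<\cdots$ after $\Lambda$ satisfy $t_1\le2\Lambda+T$ and $t_{k+1}-t_k\le\Lambda+T$.

*Part III (a common reset occurs).* During a gap shorter than $G$, a threshold decays by at most $\lambda(m+2)G=\frac14$. The acceptance ending the gap raises it by $\frac12$. Its range has length less than $m+2$, so fewer than $4m+8$ consecutive gaps can be shorter than $G$. A gap of length at least $G$ therefore ends by time
$$t_1+(4m+8)G+\Lambda+T\le3\Lambda+\lambda^{-1}+2T\le4\Lambda .$$
At its end, all legitimate oscillators reset their phases to $0$. Their acceptances and timers agree from then on, so all later resets are common. By step 3, these resets are at least $G$ apart. ∎

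**Remark 4.** Spreading each common reset over the following time $G$ gives a continuous output phase with relative frequency error at most $T/(2G)$. If the attackers fall silent after the phases agree, pulses occur only at phase $2\pi$ and the period is exactly $T$. The proof of Theorem 2(i) also applies here, so the bound $M\le2d-N+1$ is again optimal.

## VIII. Conclusions

With identical frequencies, zero delay and exactly counted broadcast pulses, phase synchronization needs neither an honest majority nor a common start. If vanishing phase corrections and auxiliary pulses are allowed, the number of attackers that degree $d$ guarantees against is exactly $2d-N+1$. Against a majority, a deterministic mechanism started from arbitrary states cannot avoid such corrections.

It remains open whether this resilience can be reached on a rate-limited channel with bounded memory or few pulses. It is also open how much of it survives delays and frequency mismatch.
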